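\documentclass[a4paper,11pt]{article}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\newcommand{\pds}{\mathrm{p}_d\mathrm{sin}}
\newcommand{\MM}{\mathrm{M}}
\newcommand{\di}{\,\mathrm{d}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cvm}{c_{\mathrm{vol},\mu}}
\newcommand{\cvol}{c_{\mathrm{vol}}}
\newcommand{\cht}{c_{\mathrm{ht}}}
\newcommand{\cdls}{c_{\mathrm{dls}}}
\newcommand{\cpol}{c_{\mathrm{pol}}}

\title{Least Squares Errors and Geometric Condition Numbers\\
without Multiscale Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lerman and Whitehouse compared the error of fitting a $d$-dimensional affine
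subspace to a probability measure on a Hilbert space with averages of geometric
condition numbers of $(d+1)$-simplices. We give a short, self-contained proof of
this comparison for all five of their condition numbers of $d+2$ variables. It
uses Fubini's theorem, the linear dependence of $d+1$ vectors in a
$d$-dimensional space, and one covering of a tube by balls. No simplex is
selected and no integral is split into scales. The constants are explicit. For
the polar condition number, which was the difficult case, we only need upper
regularity with an exponent $\gamma>\min(d,2)$, and we show that this threshold
is sharp.
\end{abstract}

\section{Introduction}

Let $H$ be a real separable Hilbert space, let $1\le d<\dim H$ be an integer, and
let $\mu$ be a Borel probability measure on $H$ whose support has diameter
$0<\diam(\mu)<\infty$. A $d$-flat is a $d$-dimensional affine subspace of $H$.
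The least squares error $e_2(\mu,d)\ge0$ is given by
\[
e_2^2(\mu,d)=\inf_{d\text{-flats }L}\int\dist^2(x,L)\di\mu(x).
\]
Lerman and Whitehouse~\cite{LW} showed that this error can be estimated without
fitting any flat. They considered five functions $c$ that measure the flatness of
a simplex $X=(x_0,\ldots,x_{d+1})$, called geometric condition numbers (GCNs),
and proved that
\begin{equation}\label{eq:goal}
e_2^2(\mu,d)\approx\int_{H^{d+2}}c^2(X)\di\mu^{d+2}(X).
\end{equation}
Their main theorem for upper bounds, \cite[Theorem~5.1]{LW}, controls the left
side by the right side for $d$-separated measures. In the other direction, four
of the GCNs are covered by \cite[Proposition~6.1]{LW} and a pointwise inequality
quoted from~\cite{LW1}. The fifth, which is built from the polar sine, is the
subject of \cite[Theorem~6.1]{LW} and requires regularity of $\mu$. We reprove
all of these statements.

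The original proof of the upper bound selects a good $d$-simplex by Chebyshev's
inequality and then passes to a limit in the selection parameter. We integrate
over all $d$-simplices instead, which reduces the proof to one display.

The larger saving concerns the polar GCN. In~\cite{LW} simplices are sorted by
size and shape, following the geometric multipoles of~\cite{LW1}. For $d=1$ there
is a second decomposition, in which a vertex of each badly shaped triangle is
resampled with the help of a concentration lemma for the sine. Two observations
replace all of this. First, the polar sine is at most a sum of terms that involve
one edge each. The integral in $d+2$ variables then becomes a double integral
against $\|x-y\|^{-2}$, which settles exponents $\gamma>2$. Second, a measure with
exponent $\gamma>1$ is never close to a line. For $d=1$ its least squares error is
therefore bounded below, and it suffices to know that a sine is at most $1$.

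Several ingredients are known. The identity behind our upper bound is that of
volume sampling, due to Deshpande, Rademacher, Vempala and Wang~\cite{DRVW}. It is
used for other GCNs in \cite[Section~7.2]{LW}, and for linear subspaces of a
Hilbert space by Kressner, Ni and Uschmajew \cite[Theorem~4]{KNU}. Pronzato, Wynn
and Zhigljavsky~\cite{PWZ} express mean squared volumes through covariance
eigenvalues; we need no spectral theory. Bounds for the minimal height of a
simplex by the distances of its vertices to a flat occur in~\cite{LW1} and in
Kolasi\'nski's note~\cite{Kol}. That note also avoids geometric multipoles, in the
related problem for Menger-type curvatures, but does so by changing to a less
singular integrand. The closest predecessor of our polar sine inequality is
\cite[Proposition~3.2]{LW1}, where all vertices are weighted by the worst ratio of
edge lengths at $x_0$. Our tube estimate is the one in \cite[Section~6.1.4]{LW}
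(see also \cite[Proposition~2.1]{LW2}), used once rather than at every location
and scale. The bound on the Riesz potential is standard
\cite[Chapter~8]{Mattila}. We prove each of these facts in the form we need.

\subsection{Structure of This Paper and Additional Results}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:gcn} defines the
GCNs and proves the pointwise inequalities. Sections~\ref{sec:upper}
and~\ref{sec:lower} bound $e_2^2(\mu,d)$ from above and from below, completing the
proof of~\eqref{eq:goal}. Section~\ref{sec:discuss} contains two supplements that
this proof does not use: the variant of the upper bound for simplices with long
edges, and the sharpness of the exponent. We do not revisit the centered and
empirical variants in \cite[Sections~7 and~8]{LW}. Numbered references
to~\cite{LW}, \cite{LW1} and~\cite{LW2} follow the arXiv versions.

\section{Notational Conventions}\label{sec:notation}

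\subsection{Comparisons}

We write $f\approx g$ when each of $f,g$ is at most a constant multiple of the
other. Closed balls are denoted by $B(x,t)$. A dilation of $H$ multiplies both
sides of~\eqref{eq:goal} by the same factor, so \emph{in all proofs we take
$\diam(\mu)=1$}.

\subsection{Simplices}

For $X=(x_0,\ldots,x_n)$, let $L[X]$ be the affine span of the vertices and
$\diam(X)$ the length of the longest edge. Deleting $x_i$ gives the face $X(i)$,
and replacing $x_i$ by $y$ gives $X(y,i)$. The $n$-volume of the parallelotope
spanned by $x_1-x_0,\ldots,x_n-x_0$ is denoted by $\MM_n(X)$, with $\MM_0=1$. It
is symmetric in the vertices and equals height times base:
\begin{equation}\label{eq:base}
\MM_n(X)=\dist(x_i,L[X(i)])\cdot\MM_{n-1}(X(i)).
\end{equation}
By iteration, $\MM_n(X)\le\prod_{j\ne i}\|x_j-x_i\|\le\diam^n(X)$ for every $i$.

\section{Geometric Condition Numbers on $H^{d+2}$}\label{sec:gcn}

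The polar sine of $X\in H^{d+2}$ at $x_i$ is
\[
\pds_{x_i}(X)=\frac{\MM_{d+1}(X)}{\prod_{j\ne i}\|x_j-x_i\|}\in[0,1],
\]
where quotients with zero denominator are taken to be zero. The five GCNs
of~\cite{LW} are the nonnegative functions given by
\begin{gather*}
\cvm(X)=\frac{\MM_{d+1}(X)}{\diam^d(\mu)},\qquad
\cvol(X)=\frac{\MM_{d+1}(X)}{\diam^d(X)},\qquad
\cht(X)=\min_i\dist(x_i,L[X(i)]),\\
\cdls^2(X)=\inf_{d\text{-flats }L}\frac1{d+2}\sum_{i=0}^{d+1}\dist^2(x_i,L),\qquad
\cpol^2(X)=\frac{\diam^2(X)}{d+2}\sum_{i=0}^{d+1}\pds^2_{x_i}(X).
\end{gather*}
They are Borel, since an infimum of continuous functions is upper semicontinuous.
The only geometric lemma we need is the following.

\begin{lemma}\label{lem:dep}
Let $V$ be a $d$-dimensional linear subspace of $H$.
\begin{enumerate}
\item[(a)] Among any $d+1$ vectors $z_j$, one is within distance
$\sum_j\dist(z_j,V)$ of the linear span of the others.
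\item[(b)] Among any $d+2$ vectors $z_j$, one is within distance
$\sum_j\dist(z_j,V)$ of the affine span of the others.
\end{enumerate}
\end{lemma}

\begin{proof}
The projections of the $z_j$ onto $V$ are linearly dependent in~(a) and affinely
dependent in~(b). So $z=\sum_ja_jz_j$ is orthogonal to $V$ for some coefficients
that are not all zero, and that sum to zero in~(b). Scale them so that
$a_k=1=\max_j|a_j|$ for some $k$. Then $z_k-z$ lies in the span in question, and
$\|z\|=\dist(z,V)\le\sum_j\dist(z_j,V)$.
\end{proof}

Given a $d$-flat $L$, translate it to the origin and apply~(b) to the vertices
of $X$. This gives $\cht(X)\le\sum_i\dist(x_i,L)$, so $\cht\le(d+2)\,\cdls$ by the
Cauchy--Schwarz inequality. Formula~\eqref{eq:base} gives $\cvol\le\cht$, and
$\pds_{x_i}(X)\ge\MM_{d+1}(X)/\diam^{d+1}(X)$ gives $\cvol\le\cpol$. Hence on
$\supp(\mu)^{d+2}$,
\begin{equation}\label{eq:chain}
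\cvm\le\cvol\le\cht\le(d+2)\,\cdls
\qquad\text{and}\qquad
\cvol\le\cpol\le\diam(\mu).
\end{equation}

If the vertices are distinct, then $\pds_{x_0}(X)$ is the volume of the
parallelotope spanned by the unit vectors $u_j=(x_j-x_0)/\|x_j-x_0\|$,
$1\le j\le d+1$. Every base of this parallelotope has volume at most $1$, so
$\pds_{x_0}(X)$ is at most the distance from any $u_k$ to the span of the others.
Applying~(a) with $V$ parallel to $L$, we obtain
\begin{equation}\label{eq:edge}
\pds_{x_0}(X)\le\sum_{j=1}^{d+1}\dist(u_j,V)
\le\sum_{j=1}^{d+1}\frac{\dist(x_0,L)+\dist(x_j,L)}{\|x_j-x_0\|}.
\end{equation}

\section{Upper Bounds on $e_2^2(\mu,d)$}\label{sec:upper}

\subsection{On $d$-Separated Measures}

As in~\cite{LW}, the measure $\mu$ is called \emph{$d$-separated} with constants
$\omega,\epsilon>0$ if there are measurable sets
$V_0,\ldots,V_d\subseteq\supp(\mu)$, each of measure at least $\epsilon$, such that
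$\MM_d\ge\omega\cdot\diam^d(\mu)$ on $V_0\times\cdots\times V_d$.

\subsection{The Main Theorem for Upper Bounds}

\begin{theorem}[{\cite[Theorem~5.1]{LW}}]\label{thm:upper}
Every measure $\mu$ that is $d$-separated with constants $\omega$ and $\epsilon$
satisfies
\[
e_2^2(\mu,d)\le\frac{1}{\omega^2\epsilon^{d+1}}\int\cvm^2\di\mu^{d+2}.
\]
\end{theorem}

\begin{proof}
If $Y\in H^{d+1}$ and $\MM_d(Y)>0$, then $L[Y]$ is one of the $d$-flats in the
definition of $e_2(\mu,d)$. Thus, by~\eqref{eq:base} and Fubini's theorem,
\begin{align*}
\int\MM_{d+1}^2\di\mu^{d+2}
&=\int\MM_d^2(Y)\int\dist^2(y,L[Y])\di\mu(y)\di\mu^{d+1}(Y)\\
&\ge e_2^2(\mu,d)\int\MM_d^2\di\mu^{d+1}
\ \ge\ e_2^2(\mu,d)\,\omega^2\epsilon^{d+1}.\qedhere
\end{align*}
\end{proof}

The constant can even be divided by $(d+1)!$. Indeed, the sets $V_i$ are pairwise
disjoint, so their $(d+1)!$ orderings give disjoint products, each contributing at
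least $\omega^2\epsilon^{d+1}$ to the integral of $\MM_d^2$.

\section{Lower Bounds for $e_2^2(\mu,d)$}\label{sec:lower}

For $\cdls$ the original argument is already immediate, and we include it for
completeness.

\begin{proposition}[{\cite[Proposition~6.1]{LW}}]\label{prop:dls}
Every $\mu$ satisfies $\int\cdls^2\di\mu^{d+2}\le e_2^2(\mu,d)$.
\end{proposition}

\begin{proof}
Integrate $\cdls^2(X)\le\frac1{d+2}\sum_i\dist^2(x_i,L)$ and take the infimum over
$L$.
\end{proof}

The measure $\mu$ is \emph{$\gamma$-upper-regular} with constant $C$ if
$\mu(B(x,t))\le Ct^\gamma$ whenever $x\in\supp(\mu)$ and $0<t\le\diam(\mu)$. It is
\emph{$\gamma$-regular} if also $\mu(B(x,t))\ge t^\gamma/C$ for these $x$ and $t$.
The next theorem contains \cite[Theorem~6.1]{LW}, whose second case assumes
$\gamma$-regularity.

\begin{theorem}\label{thm:polar}
Let $\mu$ be $\gamma$-upper-regular with constant $C$, where $\gamma>\min(d,2)$,
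and put $K=C\diam^\gamma(\mu)$. Then
\[
\int\cpol^2\di\mu^{d+2}\le A\cdot e_2^2(\mu,d),
\]
where one may take
\[
A=\frac{4(d+1)^2\gamma K}{\gamma-2}\quad\text{if }\gamma>2,
\qquad
A=2\Big\lceil(2\cdot3^\gamma K)^{1/(\gamma-1)}\Big\rceil^2\quad\text{if }d=1.
\]
\end{theorem}

The statement in~\cite{LW} does not list $\gamma$ among the parameters of the
constant. The constant in its proof does depend on $\gamma$, and
Section~\ref{sec:sharp} shows that this cannot be avoided.

\subsection{Proof of Theorem~\ref{thm:polar}}

With $\diam(\mu)=1$, taking $t=1$ shows that $K\ge1$. So
$\mu(B(x,t))\le Kt^\gamma$ for all $x\in\supp(\mu)$ and all $t>0$. In particular
$\mu$ has no atoms, and almost every simplex has distinct vertices. Fix a $d$-flat
$L$ and write $\delta(x)=\dist(x,L)$. It suffices to prove
$\int\cpol^2\di\mu^{d+2}\le A\int\delta^2\di\mu$.

\subsubsection{Case I: $\gamma>2$}

For $x\in\supp(\mu)$,
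\[
\int\frac{\di\mu(y)}{\|x-y\|^2}=\int_0^\infty\frac{2\,\mu(B(x,t))}{t^3}\di t
\le\frac{2K}{\gamma-2}+1\le\frac{\gamma K}{\gamma-2}.
\]
The $d+2$ squared polar sines in $\cpol^2$ have equal integrals by symmetry. Using
$\diam(X)\le1$, then~\eqref{eq:edge} with the Cauchy--Schwarz inequality, and then
$(a+b)^2\le2a^2+2b^2$, we get
\begin{align*}
\int\cpol^2\di\mu^{d+2}\le\int\pds_{x_0}^2(X)\di\mu^{d+2}(X)
&\le(d+1)^2\iint\frac{(\delta(x)+\delta(y))^2}{\|x-y\|^2}\di\mu(y)\di\mu(x)\\
&\le4(d+1)^2\int\delta^2(x)\int\frac{\di\mu(y)}{\|x-y\|^2}\di\mu(x)
\le A\int\delta^2\di\mu.
\end{align*}

\subsubsection{Case II: $d=1$ and $\gamma>1$}

Let $n=\lceil(2\cdot3^\gamma K)^{1/(\gamma-1)}\rceil$. The projection of
$\supp(\mu)$ onto the line $L$ is covered by $n$ intervals of length $1/n$. The
points of $\supp(\mu)\cap\{\delta\le1/n\}$ that project into one such interval are
within $3/n$ of each other. Therefore
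\[
\mu\{\delta\le1/n\}\le nK(3/n)^\gamma\le\tfrac12 .
\]
It follows that $\int\delta^2\di\mu\ge1/(2n^2)=1/A$. Since $\cpol\le1$ on
$\supp(\mu)^3$, the proof is complete.\qed

\subsection{The Resulting Comparisons}

Theorem~\ref{thm:upper}, Proposition~\ref{prop:dls} and Theorem~\ref{thm:polar},
together with~\eqref{eq:chain}, give~\eqref{eq:goal} for all five GCNs.

\begin{corollary}
Let $\mu$ be $d$-separated with constants $\omega$ and $\epsilon$. For
$c\in\{\cvm,\ \cvol,\ \cht,\ (d+2)\cdls\}$,
\[
\omega^2\epsilon^{d+1}\,e_2^2(\mu,d)\le\int c^2\di\mu^{d+2}\le(d+2)^2\,e_2^2(\mu,d).
\]
The first inequality also holds for $c=\cpol$. So does the second, with $A$ in
place of $(d+2)^2$, under the hypothesis of Theorem~\ref{thm:polar}.
\end{corollary}

\section{Discussion}\label{sec:discuss}

\subsection{On $d$-Separation w.r.t.~$(d+1)$-Simplices}

Theorem~9.2 of~\cite{LW} restricts the integral in Theorem~\ref{thm:upper} to the
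set $LE_\tau$ of simplices in $\supp(\mu)^{d+2}$ whose edges all have length at
least $\tau\diam(\mu)$. Its proof is there referred to~\cite{LW2}, which builds on
L\'eger~\cite{Leger}. The geometric step below is in the spirit of those works.
Averaging again replaces Chebyshev's inequality, and it gives a smaller constant.

\begin{theorem}
Let $\omega,\epsilon,\tau>0$, and let $V_i\subseteq U_i\subseteq\supp(\mu)$,
$0\le i\le d+1$, satisfy $\mu(V_i)\ge\epsilon$ and
$\dist(V_i,\supp(\mu)\setminus U_i)\ge\tau\diam(\mu)$. Suppose that
$\MM_d(X(i))\ge\omega\diam^d(\mu)$ for all $X\in\prod_jU_j$ and all $i$. Then
\[
e_2^2(\mu,d)\le\frac{2}{\omega^2\epsilon^{d+1}}
\Big(d+2+\frac1{\omega^2\epsilon}\Big)\int_{LE_\tau}\cvm^2\di\mu^{d+2}.
\]
\end{theorem}

\begin{proof}
The $U_i$ are pairwise disjoint, since a common point would produce a degenerate
face. Fix $X\in\prod_jV_j$ and put $L=L[X(d+1)]$. Given $y\in\supp(\mu)$, choose
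$i$ so that $y\notin U_j$ for all $j\ne i$. Then $X$ and $X(y,i)$ belong to
$LE_\tau$.

Let $y'$ be the projection of $y$ onto $L[X(i)]$. By~\eqref{eq:base},
$\|y-y'\|\le\MM_{d+1}(X(y,i))/\omega$. If $i=d+1$, then $y'\in L$. Otherwise let
$F\subset L$ be the affine span of the vertices other than $x_i$ and $x_{d+1}$, and
let $b$ be the coefficient of $x_{d+1}$ when $y'$ is written as an affine
combination of the vertices of $X(i)$. We have $\dist(y',F)\le\dist(y,F)\le1$, and
$\dist(x_{d+1},F)\ge\omega$ by~\eqref{eq:base}. Hence
\[
|b|=\frac{\dist(y',F)}{\dist(x_{d+1},F)}\le\frac1\omega,
\qquad
\dist(y',L)=|b|\dist(x_{d+1},L)\le\frac{\MM_{d+1}(X)}{\omega^2}.
\]
Put $f=\MM_{d+1}^2\mathbf 1_{LE_\tau}$. In either case,
\[
\dist^2(y,L)\le\frac2{\omega^2}\sum_{j=0}^{d+1}f(X(y,j))+\frac2{\omega^4}f(X).
\]
Integrate in $y$, which makes the left side at least $e_2^2(\mu,d)$, and then
average over $X\in\prod_jV_j$. Since $f(X(y,j))$ does not depend on $x_j$, it
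contributes at most $\epsilon^{-(d+1)}\int f\di\mu^{d+2}$. The average of $f(X)$ is
at most $\epsilon^{-(d+2)}\int f\di\mu^{d+2}$.
\end{proof}

\subsection{Sharpness of the Exponent}\label{sec:sharp}

\begin{proposition}
Let $m=\min(d,2)$. There is $K_0=K_0(d)$ such that the ratio
$\int\cpol^2\di\mu^{d+2}/e_2^2(\mu,d)$ is unbounded over the $m$-upper-regular
probability measures on $\reals^{d+1}$ with diameter $1$ and constant $K_0$. The
same is true over those that are $\gamma$-upper-regular with constant $K_0$ for
some $\gamma>m$.
\end{proposition}

\begin{proof}
Let $\nu$ be the average of the uniform probability measures on $[0,1]^d$ and on
$[0,1]^m\times\{0\}^{d-m}$. Let $\mu_h$ be the product of $\nu$ and the uniform
probability measure on $[0,h]$. Then $0<e_2(\mu_h,d)\le h$, and for
$0\le\eta\le1$,
\[
\mu_h(B(x,t))\le(2t)^m\min(1,2t/h)\le8h^{-\eta}t^{m+\eta}.
\]
For $h\le1/e$, both choices $\eta=0$ and $\eta=1/\log(1/h)$ give
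$8h^{-\eta}\le8e$. After rescaling to diameter $1$ we may thus take
$K_0=8e(d+1)^{3/2}$.

The map $T_h(y,s)=(y,hs)$ sends $\mu_1$ to $\mu_h$ and multiplies $\MM_{d+1}$ by
$h$. Keep only the polar sine at $x_0$, and bound all edges at $x_0$ except the
first by the diameter of the simplex, which is at most $\sqrt{d+1}$. This gives
\[
\frac1{h^2}\int\cpol^2\di\mu_h^{d+2}\ge\frac{(d+1)^{1-d}}{d+2}
\int\frac{\MM_{d+1}^2(X)}{\|T_h(x_1-x_0)\|^2}\di\mu_1^{d+2}(X).
\]
Write $x_j=(y_j,s_j)$. As $h\downarrow0$, the last integral increases to
$\int\MM_{d+1}^2(X)\|y_1-y_0\|^{-2}\di\mu_1^{d+2}(X)$. This is infinite. Indeed,
consider the simplex whose vertices are the origin and the standard basis vectors,
with $x_0=(0,0)$ and $x_1=(0,1)$. Near it $\MM_{d+1}$ is bounded below, while
$\|y_1-y_0\|^{-2}$ is not integrable over $[0,r]^m\times[0,r]^m$ for any $r>0$,
because $m\le2$.
\end{proof}

\end{document}
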